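\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\dimE}{dim_{\mathcal{E}}}

\title{A Short Proof of the Regret Bound for Value-Targeted Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the regret bound of \citet{ayoub} for UCRL-VTR, an optimistic reinforcement learning algorithm for general families of transition models. We give a short proof for the same algorithm, with the same confidence radii, constants and failure probability. It uses one exponential inequality, one telescoping sum and one averaging argument, and quotes only Hoeffding's lemma and Ville's inequality. One of the high-probability events in the original analysis is unnecessary, and the part of the radius set aside for it pays for updating the model only once per episode. This closes a gap in the original argument and yields the bound without its two lower-order terms.
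\end{abstract}

\section{Introduction}
A model-based reinforcement learning (RL) agent estimates the dynamics of its environment and plans with the estimate. The UCRL-VTR algorithm of \citet{ayoub} judges a candidate model by how well it predicts the value of the next state, and plans optimistically among the models that predict well. Their main theorem bounds its regret, for an arbitrary model family, through a covering number and the Eluder dimension of \citet{rvr}.

The original analysis has several layers. It develops confidence sets for general subgaussian regression, transfers them to transition models, and bounds the regret by their widths. It then imports a lemma on sums of widths, which rests on two opposing estimates for the number of disjoint dependent subsequences, followed by a sorting argument. Moreover, that lemma concerns a learner who updates after every step, and its episodic version has a larger additive term than the theorem allows. This leads to our question:
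\begin{center}
\emph{Can the regret bound, exactly as stated, be proved without these layers?}
\end{center}
We show that it can. The proof still combines optimism, least squares and a pigeonhole principle, but with three simplifications.
{\em (i)} The regression targets are bounded, so one derivative takes us from a finite cover to the whole model family. No event controlling the norm of the noise is needed.
{\em (ii)} We follow only the errors of the models actually played, and count the large ones by placing each in the least loaded of a fixed number of bins. Widths, dependent subsequences and sorting do not appear, and episodic updating only adds a few bins.
{\em (iii)} The event saved in {\em (i)} leaves a margin of $H^2$ in the squared confidence radius, where $H$ is the horizon. This margin cancels the cost of the extra bins in {\em (ii)}, so no lower-order term remains.

Sections~\ref{sec:model} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:results} states the result, Section~\ref{sec:related} compares the argument with earlier ones and credits its ingredients, and Section~\ref{sec:conc} concludes. The whole proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:examples} contains side remarks that the proof does not use.

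\section{Problem Formulation}\label{sec:model}
Consider an episodic Markov decision process with state space $\cS$, action space $\cA$, transition kernel $P$, reward function $r:\cS\times\cA\to[0,1]$, horizon $H$ and initial state $s_\circ$. Only $P$ is unknown. We take $H\ge2$, since for $H=1$ acting greedily on $r$ has no regret. Write $[n]=\{1,\dots,n\}$ and $\ip{\mu,v}=\int v\,d\mu$.

Let $V^\pi_h(s)\in[0,H]$ be the expected reward that a policy $\pi$ collects in stages $h,\dots,H$ starting from $s$, and let $V^*_h(s)$ be its maximum over $\pi$. An agent that follows $\pi_k$ in episode $k$ has pseudo-regret
\[
R_K=\sum_{k=1}^K\bigl(V_1^*(s_\circ)-V_1^{\pi_k}(s_\circ)\bigr).
\]

\begin{assumption}[Known Model Family]\label{ass}
The agent is given a family $\cP$ of kernels, possibly signed, with $P\in\cP$.
\end{assumption}

Like \citet{ayoub}, we take for granted that the maxima and minima defining the algorithm are attained by measurable choices.

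\section{Upper Confidence RL with Value-Targeted Regression}\label{sec:alg}
Algorithm~\ref{alg} is the method of \citet{ayoub}. It alternates between planning and regression.

\begin{algorithm}[ht]
\caption{UCRL-VTR}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the family $\cP$ and radii $\beta_1,\dots,\beta_K$. Set $B_1=\cP$.
\FOR{$k=1,\dots,K$}
\STATE Select $P_k\in\argmax_{P'\in B_k}V^*_{P',1}(s_\circ)$.
\STATE Follow the greedy policy $\pi_k$ of $P_k$, observing $s^k_1=s_\circ,a^k_1,\dots,s^k_H,a^k_H,s^k_{H+1}$.
\STATE Form $B_{k+1}$ according to \eqref{eq:ls} and \eqref{eq:set}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Optimistic Planning}
The values of a model $P'\in\cP$ are given by $V^*_{P',H+1}=0$ and
\begin{equation}\label{eq:dp}
V^*_{P',h}(s)=\max_{a\in\cA}\bigl\{r(s,a)+\ip{P'(\cdot|s,a),V^*_{P',h+1}}\bigr\},\qquad h\in[H].
\end{equation}
Its greedy policy takes a maximizing action. We abbreviate $V_{h,k}=V^*_{P_k,h}$, and note that $V^*_{P,h}=V^*_h$.

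\subsection{Confidence Set Construction}
After episode $k$ the algorithm fits
\begin{equation}\label{eq:ls}
\hat P_{k+1}\in\argmin_{P'\in\cP}\sum_{j=1}^k\sum_{h=1}^H\Bigl(\ip{P'(\cdot|s^j_h,a^j_h),V_{h+1,j}}-V_{h+1,j}(s^j_{h+1})\Bigr)^2
\end{equation}
and retains the models whose predictions are close to the fitted ones:\footnote{\citet{ayoub} use $\beta_k$ here in their pseudocode and $\beta_{k+1}$ in their text. Our proof covers both, since it only needs a radius in $[\beta_k,\beta_K]$ for $k<K$.}
\begin{equation}\label{eq:set}
\begin{aligned}
B_{k+1}&=\{P'\in\cP: L_{k+1}(P',\hat P_{k+1})\le\beta_k\},\\
L_{k+1}(P',P'')&=\sum_{j=1}^k\sum_{h=1}^H\ip{(P'-P'')(\cdot|s^j_h,a^j_h),V_{h+1,j}}^2 .
\end{aligned}
\end{equation}

\section{Theoretical Analysis}\label{sec:results}
Let $\cV=\{V^*_{P',h}:P'\in\cP,\ h\in[H]\}$ and $\cX=\cS\times\cA\times\cV$. Each model defines a predictor on $\cX$:
\[
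f_{P'}(s,a,v)=\ip{P'(\cdot|s,a),v},\qquad \cF=\{f_{P'}:P'\in\cP\}.
\]
Throughout we keep the range convention of \citet[Section~4 and Appendix~A.4]{ayoub}:
\begin{equation}\label{eq:range}
0\le v\le H\quad(v\in\cV),\qquad\qquad |f|\le H\quad(f\in\cF).
\end{equation}
These bounds are automatic for probability kernels. For signed kernels they have to be read as part of the setting, because the theorem is false if they are simply dropped (Appendix~\ref{app:examples}).

A point $x\in\cX$ is \emph{$\epsilon$-independent} of $x_1,\dots,x_t$ if some difference $g=f-f'$ of members of $\cF$ satisfies $\sum_{i\le t}g(x_i)^2\le\epsilon^2$ and $g(x)>\epsilon$.

\begin{definition}[Eluder dimension; \citealp{rvr}, in the form used by \citealp{ayoub}]\label{def:eluder}
$\dimE(\cF,\alpha)$ is the greatest length of a sequence in $\cX$ in which, for a common $\epsilon\ge\alpha$, every point after the first is $\epsilon$-independent of its predecessors. In particular, it is at least one.
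\end{definition}

Write $d=\dimE(\cF,\alpha)$, and let $N=\mathcal N(\cF,\alpha,\|\cdot\|_\infty)$ be the least size of a subset of $\cF$ that approximates every member of $\cF$ uniformly to within $\alpha$. We may assume that both are finite.

\begin{theorem}[Regret of Algorithm~\ref{alg}]\label{thm:main}
Under Assumption~\ref{ass}, fix $\alpha,\delta\in(0,1)$ and run Algorithm~\ref{alg} with
\begin{equation}\label{eq:beta}
\beta_k=2H^2\log\frac{2N}{\delta}+2H(kH-1)\alpha\left\{2+\sqrt{\log\frac{4kH(kH-1)}{\delta}}\right\}.
\end{equation}
With probability at least $1-2\delta$,
\[
R_K\le4\sqrt{d\beta_KK(H-1)}+H\sqrt{2K(H-1)\log(1/\delta)} .
\]
\end{theorem}

Adding two nonnegative terms gives the original statement.

\begin{corollary}[Theorem 1 of \citealp{ayoub}]
In the same setting, with probability at least $1-2\delta$,
\[
R_K\le\alpha+H\bigl(d\wedge K(H-1)\bigr)+4\sqrt{d\beta_KK(H-1)}+H\sqrt{2K(H-1)\log(1/\delta)} .
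\]
\end{corollary}

The proof uses only that the radii are nondecreasing and satisfy
\begin{equation}\label{eq:margin}
\beta_k\ \ge\ 2H^2\log(N/\delta)+6H\alpha\,k(H-1)+H^2 .
\end{equation}
The choice \eqref{eq:beta} qualifies because $2\log2>1$, $kH-1\ge k(H-1)$, and the expression in braces exceeds $3$. The first two terms of \eqref{eq:margin} bound the estimation error. The last is the margin that pays for episodic updating.

\section{Related Work}\label{sec:related}
The closest work is \citet{ayoub}, from which we take the setting and the regret decomposition. Our numbering and comments refer to its arXiv version of June 2020. Its confidence sets follow \citet{rvr} and use two high-probability events, one for a cover of $\cF$ and one for the norm of the noise. The second is the reason for the factor $2$ in $\log(2N/\delta)$. The combinatorial step is quoted rather than proved, and its use needs two repairs. First, their Lemma~7 charges $\alpha$ in total for the widths below $\alpha$, although each may cost $\alpha$ (Appendix~\ref{app:examples}). Second, their Lemma~8 works with sets fitted to the data up to the current step, whereas $P_k$ is constrained only by completed episodes. Theorem~\ref{thm:main} shows that their stated bound is nevertheless correct.

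\citet[Proposition~5, Lemma~1 and Proposition~6]{ovr} do treat episodic updating, and their argument is the most direct earlier route that we know to a bound of this form. It uses the noise event, the two estimates on dependent subsequences and the sorting of widths. In the present setting it leaves an additive term $H(H-1)d$ where the theorem has $Hd$. The two-estimate argument remains in use, for example in \citet[Lemma~18]{wks} and \citet[Lemma~D.1]{bac}. Later guarantees such as those of \citet{whg}, \citet{wzls} and \citet{local} are sharper in other respects but concern different algorithms.

The individual devices in our proof have precedents. The bins in Lemma~\ref{lem:bins} are a direct form of the pigeonhole argument of \citet{rvr}, with the allowance for delay of \citet{ovr}. Bucket arguments for other Eluder inequalities appear in \citet[Proposition~3]{dann} and \citet[Lemma~D.11]{arora}. \citet{jlm} follow the chosen functions in place of widths, and discretize bounded losses deterministically. Integration over a threshold is used in the literature on the $\ell_1$-Eluder dimension \citep[see][]{liu,wzwks}. The process $E_t$ in Lemma~\ref{lem:ls} is the offset process of \citet{lrs}, and up to scaling it also appears in the original proof. Our contribution is the reduction of the whole analysis to the short form below, together with the observation that the unused part of the radius cancels the cost of delay. We have not seen that observation elsewhere.

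\section{Conclusions}\label{sec:conc}
The regret bound of UCRL-VTR follows from three short lemmas, with no general theory of subgaussian regression or of confidence widths. The shorter argument also proves slightly more: the terms $\alpha$ and $H(d\wedge K(H-1))$ can be deleted, and any nondecreasing radii satisfying \eqref{eq:margin} may be used.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Preliminaries}
The terms with $h=H$ in \eqref{eq:ls} and \eqref{eq:set} vanish. We therefore put $m=H-1$ and $n=Km$, and refer to stage $h\in[m]$ of episode $k$ as step $t=(k-1)m+h$. For this step, set
\[
X_t=(s^k_h,a^k_h,V_{h+1,k}),\qquad Y_t=V_{h+1,k}(s^k_{h+1}),\qquad g_t=f_{P_k}-f_P .
\]
Let $\FF_{t-1}$ be generated by everything that happens before $s^k_{h+1}$ is drawn, and $\FF_n$ by the entire run. Then $P_k$, $\pi_k$ and $X_t$ are $\FF_{t-1}$-measurable, and $Y_t\in[0,H]$ has conditional mean $f_P(X_t)\in[0,H]$.

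We use a single concentration inequality. Let $(U_t)$ be martingale differences such that, given $\FF_{t-1}$, $U_t$ lies in an interval of length $c$. Let $\lambda_t$ be $\FF_{t-1}$-measurable. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:hv}
\sum_{i\le t}\bigl(\lambda_iU_i-c^2\lambda_i^2/8\bigr)\le\log(1/\delta)\qquad\text{for all }t\le n.
\end{equation}
Indeed, the lemma of \citet{hoeffding} states that $\mathbb E[e^{\lambda_tU_t}\mid\FF_{t-1}]\le e^{c^2\lambda_t^2/8}$. So the exponential of the left side is a nonnegative supermartingale started at $1$. By the inequality of \citet{ville}, such a process reaches $1/\delta$ with probability at most $\delta$.

\begin{lemma}\label{lem:tel}
With probability at least $1-\delta$,
\[
\sum_{k=1}^K\bigl(V_{1,k}(s_\circ)-V_1^{\pi_k}(s_\circ)\bigr)\le\sum_{t=1}^ng_t(X_t)+H\sqrt{2n\log(1/\delta)} .
\]
\end{lemma}
\begin{proof}
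Let $D_{h,k}=V_{h,k}-V_h^{\pi_k}$, so that $|D_{h,k}|\le H$ and $D_{H,k}=0$. Subtracting the Bellman equation of $\pi_k$ under $P$ from \eqref{eq:dp} for $P_k$ gives
\[
D_{h,k}(s^k_h)=g_t(X_t)+\ip{P(\cdot|s^k_h,a^k_h),D_{h+1,k}}=g_t(X_t)+D_{h+1,k}(s^k_{h+1})+\xi_t .
\]
The $\xi_t$ defined by the last equality are martingale differences, each conditionally confined to an interval of length $2H$. Summing over all steps yields $\sum_kD_{1,k}(s_\circ)=\sum_tg_t(X_t)+\sum_t\xi_t$. Now apply \eqref{eq:hv} to $(\xi_t)$ with $c=2H$ and $\lambda_t=H^{-1}\sqrt{2\log(1/\delta)/n}$.
\end{proof}

\subsection{The confidence sets have a margin}
\begin{lemma}\label{lem:ls}
With probability at least $1-\delta$, we have $L_{k+1}(P,\hat P_{k+1})\le\beta_k-H^2$ for all $k\in[K]$.
\end{lemma}
\begin{proof}
Let $Z_i=Y_i-f_P(X_i)$. For $f\in\cF$, write $u_i=f(X_i)-f_P(X_i)$ and
\[
E_t(f)=\sum_{i\le t}\bigl(4Z_iu_i-u_i^2\bigr).
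\]
With $U_i=Z_i$, $c=H$ and $\lambda_i=2u_i/H^2$, the left side of \eqref{eq:hv} equals $E_t(f)/(2H^2)$. Apply \eqref{eq:hv}, with $\delta/N$ in place of $\delta$, to each of the $N$ members of an $\alpha$-cover of $\cF$. As a function of $y=f(X_i)\in[-H,H]$, the $i$th summand of $E_t(f)$ has derivative $4Y_i-2f_P(X_i)-2y$, of absolute value at most $6H$. Hence, with probability at least $1-\delta$,
\[
E_t(f)\le2H^2\log(N/\delta)+6H\alpha t\qquad\text{for all }f\in\cF\text{ and }t\le n .
\]
Take $t=km$ and $f=f_{\hat P_{k+1}}$. Since $P$ competes in \eqref{eq:ls}, we have $\sum_{i\le t}(u_i-Z_i)^2\le\sum_{i\le t}Z_i^2$, which rearranges to $\sum_{i\le t}u_i^2\le E_t(f)$. The left side is $L_{k+1}(P,\hat P_{k+1})$, and the right side is at most $\beta_k-H^2$ by \eqref{eq:margin}.
\end{proof}

\subsection{Regret of Algorithm~\ref{alg}}
The remaining lemma is deterministic.

\begin{lemma}\label{lem:bins}
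Suppose that $\sum_{i\le t-m}g_t(X_i)^2\le b$ for every $t\le n$. Then, for every $\eta\in[\alpha,H]$,
\[
\sum_{t=1}^ng_t(X_t)\le n\eta+\frac{db}{\eta}+dmH .
\]
\end{lemma}
\begin{proof}
Fix $\epsilon\ge\alpha$ and take $\lfloor b/\epsilon^2\rfloor+m$ empty bins. Go through the steps $t$ with $g_t(X_t)>\epsilon$ in order, and put $t$ in a bin whose \emph{load} $\sum_{i\in\text{bin}}g_t(X_i)^2$ is currently least.

When $t$ arrives, at most $m-1$ bins hold a step $i>t-m$. The other bins number more than $b/\epsilon^2$ and have total load at most $b$, so the least load is at most $\epsilon^2$. Thus $g_t$ shows that $X_t$ is $\epsilon$-independent of the points already in its bin. By Definition~\ref{def:eluder}, no bin receives more than $d$ steps, and so
\[
\#\{t:g_t(X_t)>\epsilon\}\le d\,(b/\epsilon^2+m).
\]
Finally, $g_t(X_t)\le H$ because $f_{P_k}\le H$ and $f_P\ge0$. Therefore
\[
\sum_{t=1}^ng_t(X_t)\le n\eta+\int_\eta^H\#\{t:g_t(X_t)>\epsilon\}\,\mathrm d\epsilon\le n\eta+\frac{db}{\eta}+dmH.\qedhere
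\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=2\sqrt{d\beta_K/n}$, so that the first term of the claimed bound is $2n\eta$. If $\eta>1$, then $R_K\le KH\le2n<2n\eta$ and we are done. So assume $\eta\le1$. By \eqref{eq:margin}, $\eta^2\ge\beta_K/n\ge\alpha\ge\alpha^2$, and hence $\eta\in[\alpha,1]$.

With probability at least $1-2\delta$, the conclusions of Lemmas~\ref{lem:tel} and~\ref{lem:ls} both hold. Work on this event. Then $P\in B_k$ for all $k\in[K]$, so the choice of $P_k$ gives $V_1^*(s_\circ)\le V_{1,k}(s_\circ)$. By Lemma~\ref{lem:tel}, it remains to show that $\sum_tg_t(X_t)\le2n\eta$.

If step $t$ is in episode $k+1\ge2$, every step $i\le t-m$ is in one of the first $k$ episodes. Since $P_{k+1}\in B_{k+1}$, Lemma~\ref{lem:ls} gives
\[
\sum_{i\le t-m}g_t(X_i)^2\le L_{k+1}(P_{k+1},P)\le2L_{k+1}(P_{k+1},\hat P_{k+1})+2L_{k+1}(P,\hat P_{k+1})\le4\beta_K-2H^2 .
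\]
In the first episode the sum is empty. Lemma~\ref{lem:bins} therefore applies with $b=4\beta_K-2H^2>0$, and
\[
\sum_{t=1}^ng_t(X_t)\le n\eta+\frac{4d\beta_K}{\eta}-\Bigl(\frac{2dH^2}{\eta}-dmH\Bigr)\le2n\eta ,
\]
because $4d\beta_K/\eta=n\eta$ and the bracket is nonnegative for $\eta\le1$.
\end{proof}

\section{Two Examples}\label{app:examples}

\paragraph{Signed kernels need a range convention.}
Let $H=3$, $\cS=\{s_\circ,u,w\}$, $\cA=\{1,2\}$ and $r(s,a)=\mathbf 1\{s=u\}$. Under $P$, the states $u$ and $w$ are absorbing. From $s_\circ$, actions $1$ and $2$ lead to $u$ with probabilities $1/2$ and $3/4$, and otherwise to $w$. Let $P'$ agree with $P$, except that action $1$ leads from $s_\circ$ to $u$ surely. Let $P''$ agree with $P'$, except that from $u$ it puts mass $\gamma>1$ on $u$ and $1-\gamma$ on $w$. For $\cP=\{P,P',P''\}$ we have $N\le3$. Also $d\le4$, since an unordered pair of functions can witness independence only once in a sequence. With $\alpha=1/K$ and $\delta=1/8$, the regret bound is thus $o(K)$, uniformly in $\gamma$.

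The first episode uses $P''$, takes action $1$, and reaches $u$ with probability $1/2$. In that case $P'$ fits the data exactly, while $P$ and $P''$ have losses $(1+\gamma)^2/4$ and $(\gamma-1)^2$. Each later episode played with $P'$ adds at most $4$ to the loss of $P'$. If $\gamma$ is large enough in terms of $K$, it follows by induction that $B_2=\dots=B_K=\{P'\}$. Every episode then starts with action $1$, so $R_K=K/2$ with probability at least $1/2>2\delta$.

\paragraph{Small widths may cost $\alpha$ each.}
Lemma~7 of \citet{ayoub} bounds the sum of the widths of sets $\cF_t\subset\cF$ at points $x_t$, $t\le T$, by $\alpha+C(d\wedge T)+2\delta_T\sqrt{dT}$. Here $C$ bounds the functions, and $\delta_T$ is the largest Euclidean diameter of $\cF_t$ on $(x_1,\dots,x_t)$. Take distinct points $x_t$, and let $\cF_t=\{0,\alpha\mathbf 1_{\{x_t\}}\}$ and $\cF=\bigcup_t\cF_t$. Then $d=1$ and $C=\delta_T=\alpha$. The widths sum to $\alpha T$, which exceeds $2\alpha+2\alpha\sqrt T$ for $T\ge9$. In our proof such errors are covered by the term $n\eta$, since \eqref{eq:margin} forces $\eta\ge\alpha$.

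\end{document}
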